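\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wP}{\widetilde{P}}
\newcommand{\wZ}{\widetilde{Z}}
\newcommand{\hm}{\hat{m}}

\title{Sample Splitting For Time Series Without Deletion Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference after model selection when a time series is cut into two adjacent blocks, one for selection and one for inference. The Stability Theorem of Lunde (2019) justifies this procedure under $\beta$-mixing if there are finitely many models, the estimator is tight, and the estimator is insensitive to deleting its first observations. We remove the first two restrictions and weaken the third to insensitivity to \emph{shuffling}, which every permutation-invariant estimator has automatically. The result holds for non-stationary triangular arrays, under conditions on the density of one observation given the others. For a class of hidden Markov arrays, the error is $O(n^{-1/2})$ in total variation, uniformly over selection rules and permutation-invariant estimators. This rate is optimal.

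For stationary processes we give necessary and sufficient conditions. Sample splitting is valid for all selection rules and all shuffle stable estimators if and only if the process is $\beta$-mixing, one observation has a conditional density given the others, and no sum of a function of the observations telescopes nontrivially. To prove this, we identify the exchangeable $\sigma$-field of every stationary process with the first two properties.
\end{abstract}

\section{Introduction}

We consider a statistician who selects a model on the first half of a time series, carries out inference on the second half, and treats the halves as independent. The Stability Theorem of Lunde \cite[Theorem 1]{lunde} shows that this is asymptotically harmless under weak dependence, subject to three restrictions. The selected model must lie in a fixed finite set with probability tending to one. The estimator must be tight. Finally, the estimator must barely change when a growing number of observations next to the split are deleted.

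None of these restrictions is needed for independent data, and much of the appeal of sample splitting comes from their absence. The first excludes selection among a growing number of covariates, as well as any fitted tuning parameter, direction or score. The third must be checked separately for each estimator.

In this paper we replace them by conditions on the process. The main idea is that the observations next to the split need not have a negligible effect on the estimator. It is enough that the estimator cannot tell which observations they are. Theorem \ref{thm:main} proves this for non-stationary arrays, and Theorem \ref{thm:rate} gives the optimal rate for hidden Markov arrays. Theorems \ref{thm:structure} and \ref{thm:iff} determine exactly which stationary processes allow each restriction to be lifted. Regression coefficients serve as an application.

\subsection{Problem Setup}

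Let $Y_{1-n},\ldots,Y_n$ be the $n$th row of a triangular array with values in a standard Borel space $\cY$, such as $\mathbb{R}^{p_n}$. Time is indexed so that the split falls at zero. The selection set is $W=Y_{1-n}^0$ and the inference set is $Z=Y_1^n$. Let $\wZ$ be a copy of $Z$ independent of $W$. Write $P$ for the law of $(W,Z)$ and $\wP$ for the law of $(W,\wZ)$.

A selection rule is a measurable map $\hm=\hm(W)$ into a standard Borel space $\cM$ of models, which may be uncountable. An estimator is a jointly measurable map $(m,z)\mapsto T_m(z)$ into a Polish space $(\Theta,\rho)$. Any centering and scaling are included in $T_m$. All of these objects may depend on $n$.

The bounded Lipschitz distance $d_{BL}$ is the largest difference of expectations over $1$-Lipschitz functions bounded by one. It does not change if $\rho$ is replaced by $\rho\wedge2$, so we assume $\rho\le2$. We put $\dtv(Q,Q')=\sup_B|Q(B)-Q'(B)|$, so that $d_{BL}\le2\dtv$.

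\begin{definition}[Sample Splitting Validity, after \cite{lunde}]
Sample splitting is valid if
\[
\Delta_n(T)=\E\, d_{BL}\bigl(\cL(T_{\hm}(Z)\mid W),\ \cL(T_{\hm}(\wZ)\mid W)\bigr)\to0 .
\]
It is valid in total variation if the same holds with $\dtv$ in place of $d_{BL}$.
\end{definition}

Since $d_{BL}$ is bounded, this is equivalent to the convergence in probability used in \cite{lunde}.

\begin{definition}[Deletion Stability and Shuffle Stability]
Let $i_n\le n$ with $i_n\to\infty$, and suppose that a second estimator $T'$ satisfies
\[
s_n=\E\,\rho\bigl(T_{\hm}(\wZ),T'_{\hm}(\wZ)\bigr)\to0 .
\]
We call $T$ \emph{deletion stable} at depth $i_n$ if $T'_m(z)$ can be chosen not to depend on $z_1,\ldots,z_{i_n}$. We call it \emph{shuffle stable} at depth $i_n$ if $T'_m(z)$ can be chosen invariant under permutations of $z_1,\ldots,z_{i_n}$.
\end{definition}

Both conditions are checked as if the halves were independent. For a fixed model, condition A2 of \cite{lunde} implies deletion stability, and deletion stability always implies shuffle stability. Call $T$ \emph{symmetric} if each $T_m$ is invariant under all permutations of its $n$ arguments. A symmetric estimator is shuffle stable at every depth, with $T'=T$. This includes least squares with $n$ covariates, whose defining equations become underdetermined when a single observation is deleted.

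\subsection{Notions of Weak Dependence}

\subsubsection{Mixing Coefficients}

For random elements $U$ and $V$, let
\[
\beta(U,V)=\dtv\bigl(\cL(U,V),\cL(U)\otimes\cL(V)\bigr)=\E\,\dtv\bigl(\cL(V\mid U),\cL(V)\bigr).
\]
We use the same notation for $\sigma$-fields. Put $\beta_r=\max_l\beta(Y_{1-n}^l,Y_{l+r}^n)$. The array is $\beta$-mixing if
\begin{enumerate}
\item[(B)] $\lim_{r\to\infty}\limsup_{n\to\infty}\beta_r=0$.
\end{enumerate}
The coefficient $\alpha_r$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $l$, $A\in\sigma(Y_t:t\le l)$ and $B\in\sigma(Y_t:t\ge l+r)$. For a stationary process, both coefficients are computed from the infinite past and future.

We need only one property of the $\tau$-coefficient of \cite{lunde}, which is immediate from its definition. With $d_W$ the $1$-Wasserstein distance,
\begin{equation}\label{eq:tau}
\E\, d_W\bigl(\cL(Y_{i+1}^n\mid W),\cL(Y_{i+1}^n)\bigr)\le(n-i)\tau_i .
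\end{equation}

\subsubsection{Conditional Densities}

Mixing says nothing about adjacent observations. We control these through the following conditions.
\begin{enumerate}
\item[(D1)] There is a probability measure $\mu=\mu_n$ on $\cY$ such that, for $1\le t\le n$, the conditional law of $Y_t$ given the rest of the row has a $\mu$-density. The value $\lambda_t$ of this density at the observed data is $O_P(1)$ for each fixed $t$.
\item[(D2)] $i_n^{-1}\sum_{t=1}^{i_n}\lambda_t^{-1}\to1$ in probability.
\end{enumerate}
Condition (D1) always holds on a fixed finite alphabet. When the conditional densities are positive, $\E\lambda_t^{-1}=1$, so (D2) is a weak law of large numbers. For a stationary process $(Y_t)_{t\in\mathbb{Z}}$, the counterpart of (D1) is:
\begin{enumerate}
\item[(D)] The conditional law of $Y_1$ given $(Y_t)_{t\ne1}$ has a density with respect to a fixed $\sigma$-finite measure.
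\end{enumerate}
This always holds when $\cY$ is countable. The dominating measure may be taken to be a probability measure.

\subsubsection{Telescopes}

\begin{definition}[Telescope]
A telescope for a stationary process is a pair of measurable maps $g:\cY^{\mathbb{N}}\to G$ and $\phi:\cY\to G$, where $G$ is a countable abelian group, such that
\begin{equation}\label{eq:telescope}
\phi(Y_1)=g(Y_1^\infty)-g(Y_2^\infty)\quad\text{almost surely.}
\end{equation}
It is trivial if $g(Y_1^\infty)$ is almost surely constant.
\end{definition}

Under \eqref{eq:telescope}, the symmetric statistic $\sum_{t\le i}\phi(Y_t)$ collapses to two boundary terms, one of which sits at the split. Our last condition rules this out.
\begin{enumerate}
\item[(N)] Every telescope is trivial.
\end{enumerate}

\subsection{Related Work}

Rinaldo, Wasserman and G'Sell \cite{rwg} study sample splitting for independent data under weak assumptions. The closest work to ours is \cite{lunde}, from which we take the definition of validity and the strategy of comparing $T$ with a decoupled estimator $T'$.

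Later work on dependent data mostly follows one of three routes. Semenova et al.\ \cite{semenova} leave a gap between the samples. Cao and Leung \cite{cao} and Ciganovic, D'Amario and Tancioni \cite{ciganovic} impose stability conditions on the learner. Other authors exploit a particular statistic: Balkus, Laith and Hejazi \cite{balkus} treat the empirical process term in cross-fitting, while Barber and Pananjady \cite{barber} and Zhai, Cheng and Wu \cite{zhai} treat split conformal prediction with adjacent blocks. We are not aware of an earlier result that covers arbitrary symmetric estimators without a gap, or that characterizes the processes for which sample splitting is valid.

Theorem \ref{thm:structure} extends the zero--one law of Hewitt and Savage \cite{hs}. Earlier extensions concern independent non-identically distributed variables \cite{ap}, Markov chains \cite{bf,palacios}, sums of stationary integer-valued variables \cite{bdh}, and Gibbs or conformal measures on symbolic spaces \cite{ps,ans}. The link between exchangeable events and additive cocycles, of which telescopes are an instance, comes from this literature; see especially \cite{ps,ans}. Our theorem allows a general state space and assumes no Markov or Gibbs structure.

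The device of hiding one observation among independent draws from a fixed law is used for shuffled data in differential privacy \cite{balle,fmt}. Links between $\beta$-mixing and absolute continuity are classical; see \cite{bradley}.

\section{Main Results}

\subsection{General Asymptotic Results}

We first reduce validity for $T$ to validity for $T'$. Recall that $P$ is contiguous to $\wP$ if $\wP(B_n)\to0$ implies $P(B_n)\to0$.

\begin{lemma}[Replacing the Estimator]\label{lem:replace}
Suppose $s_n\to0$. Then $\Delta_n(T)\le\Delta_n(T')+o(1)$ if $P$ is contiguous to $\wP$, or if
\begin{enumerate}
\item[\rm(F)] there are finite sets $\cM_n^*$ with $P(\hm\in\cM_n^*)\to1$ and $|\cM_n^*|\,s_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_m=\rho(T_m(Z),T'_m(Z))\le2$. The triangle inequality gives $\Delta_n(T)\le\E e_{\hm}+\Delta_n(T')+s_n$. Under contiguity, $e_{\hm}\to0$ in probability and hence in mean. Under (F), let $p_m=P(\hm=m)$, so that $\sum_{m\in\cM_n^*}p_m\E e_m\le s_n$. We have
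\[
\E[e_m;\hm=m]\le\min(2p_m,\E e_m)\le(2p_m\E e_m)^{1/2}.
\]
By Cauchy--Schwarz, $\E e_{\hm}\le(2|\cM_n^*|s_n)^{1/2}+2P(\hm\notin\cM_n^*)\to0$.
\end{proof}

The next result removes the need to count models.

\begin{proposition}[Contiguity]\label{prop:contiguity}
Under {\rm(B)} and {\rm(D1)}, $P$ is contiguous to $\wP$. For a stationary $\beta$-mixing process satisfying {\rm(D)}, the joint law of $Y_{-\infty}^0$ and $Y_1^\infty$ is absolutely continuous with respect to the product of their laws.
\end{proposition}

\begin{proof}
Fix $k$ and put $U=Y_1^k$ and $V=Y_{k+1}^n$. Averaging over $Y_1^{t-1}$ shows that $Y_t$ has a conditional $\mu$-density given $(W,Y_{t+1}^n)$. Let $\lambda'_t$ be its value at the data. Conditioning on all observations other than $Y_t$ gives $\E[\lambda'_t/\lambda_t]\le1$, so $\lambda_t'=O_P(1)$. Hence $U$ has a conditional $\mu^{\otimes k}$-density given $(W,V)$, and $f(U\mid W,V)=\prod_{t\le k}\lambda'_t=O_P(1)$. Its conditional density given $V$ alone satisfies $\E[1/f(U\mid V)]\le1$. Therefore
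\[
L=f(U\mid W,V)/f(U\mid V)=O_P(1).
\]
For an event $B$, let $q(w,v)=\int\ind_B(w,u,v)f(u\mid v)\,\mu^{\otimes k}(du)$. The mean of $q$ under $\wP$ is $\wP(B)$, and $P(B,\,L\le M\mid W,V)\le\min\{1,Mq(W,V)\}$. Since $\beta(W,V)\le\beta_{k+1}$,
\begin{equation}\label{eq:contig}
P(B)\le P(L>M)+\beta_{k+1}+M\wP(B).
\end{equation}
Contiguity follows on letting $n$, then $M$, then $k$ tend to infinity. In the stationary case take $W=Y_{-\infty}^0$ and $V=Y_{k+1}^\infty$. Then $L<\infty$ almost surely, and \eqref{eq:contig} shows that $\wP(B)=0$ implies $P(B)=0$.
\end{proof}

We now turn to shuffling, by which we mean applying an independent uniformly random permutation.

\begin{lemma}[Hiding One Observation]\label{lem:hide}
Let $\xi_0\sim\nu$ and $\xi_1,\ldots,\xi_J\sim\mu$ be independent, where $J\ge0$ and $\nu$ has $\mu$-density $u$. For every $M>0$, the total variation distance between the law of the shuffled vector and $\mu^{\otimes(J+1)}$ is at most
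\[
\nu(u>M)+\tfrac12\sqrt{M/(J+1)} .
\]
\end{lemma}

\begin{proof}
The shuffled vector has density $\bar u=(J+1)^{-1}\sum_ju(x_j)$ with respect to $\mu^{\otimes(J+1)}$, so the distance is $\frac12\int|\bar u-1|\,d\mu^{\otimes(J+1)}$. Split $u$ into $u\ind(u\le M)$ and $u\ind(u>M)$, and center each part under $\mu$. The first has variance at most $M$. The second has $L^1$ norm at most $2\nu(u>M)$.
\end{proof}

Let $\Pi_iZ$ be the inference set after its first $i$ entries have been shuffled. If every $T'_m$ is invariant under permutations of these entries, then $T'_m(Z)=T'_m(\Pi_iZ)$. Consequently, for every selection rule,
\begin{equation}\label{eq:dp}
\E\,\dtv\bigl(\cL(T'_{\hm}(Z)\mid W),\cL(T'_{\hm}(\wZ)\mid W)\bigr)\le\beta(W,\Pi_iZ).
\end{equation}

\begin{proposition}[Shuffling Decouples the Halves]\label{prop:shuffle}
Let $i_n\to\infty$. Under {\rm(B)}, {\rm(D1)} and {\rm(D2)}, we have $\beta(W,\Pi_{i_n}Z)\to0$.
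\end{proposition}

\begin{proof}
Write $i=i_n$, and regard $\Pi=\Pi_i$ as a Markov kernel acting on laws of the row. Let $S_t$ be the kernel that overwrites $Y_t$ by an independent draw from $\mu$, and let $R=i^{-1}\sum_{t=1}^iS_t$. The kernels $S_t$ and $R$ all commute.

We first show that overwriting a random site cannot be detected. Since $\lambda_t=dP/d(PS_t)$, we have $PS_t\ge\lambda_t^{-1}P$ as measures. By (D2),
\[
\gamma_n:=\dtv(P,PR)\le\E\Bigl(1-\frac1i\sum_{t=1}^i\lambda_t^{-1}\Bigr)_+\to0 .
\]
Fix integers $k,J\ge1$ and take $n$ large enough that $i\ge k$. Put $Q_0=P$ and $Q_t=PS_1\cdots S_t$. Markov kernels contract total variation, so commutativity gives
\begin{equation}\label{eq:undetect}
\dtv(Q_t,Q_tR^J)\le\dtv(P,PR^J)\le J\gamma_n .
\end{equation}

Next we compare $Q_{t-1}R^J\Pi$ with $Q_tR^J\Pi$ for $1\le t\le k$. Except with probability at most $J(J+k)/i$, the $J$ sites chosen by $R^J$ are distinct and larger than $k$. Condition on such a choice, on the original observations other than $Y_t$, and on the new values at sites $1,\ldots,t-1$. All entries are then fixed, and are the same under both laws, except those at $t$ and at the $J$ chosen sites. Under $Q_{t-1}R^J$ these entries have law $\nu\otimes\mu^{\otimes J}$, where $\nu$ is the conditional law of $Y_t$ given the other original observations. Under $Q_tR^J$ they have law $\mu^{\otimes(J+1)}$.

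Shuffling these $J+1$ entries before applying $\Pi$ does not change the resulting law. Also $\E\,\nu(d\nu/d\mu>M)=P(\lambda_t>M)$. Apply Lemma \ref{lem:hide}, sum over $t$, and use \eqref{eq:undetect} at $t=0$ and $t=k$ to get
\[
\delta:=\dtv(P\Pi,Q_k\Pi)\le2J\gamma_n+\sum_{t=1}^kP(\lambda_t>M)+k\sqrt{M/J}+\frac{kJ(J+k)}{i}.
\]

Under $Q_k\Pi$, the second half of the row is a randomized function of $Y_{k+1}^n$. Thus $Q_k\Pi$ is within $\beta_{k+1}$ of the product of its two marginals. That product is within $\delta$ of $\wP\Pi$, because the law of $W$ is unchanged. Hence $\beta(W,\Pi Z)\le\beta_{k+1}+2\delta$. Let $n$, $J$, $M$ and $k$ tend to infinity in that order.
\end{proof}

\subsection{Shuffle Stability Theorem}

\begin{theorem}[Shuffle Stability Theorem]\label{thm:main}
Let $\hm$ be any selection rule on any model class. Sample splitting is valid in each of the following cases.
\begin{enumerate}[\rm(a)]
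\item $T$ is shuffle stable at depth $i_n$, and {\rm(B)}, {\rm(D1)} and {\rm(D2)} hold.
\item $T$ is deletion stable, and {\rm(B)} and {\rm(D1)} hold.
\item $T$ is deletion stable at depth $i_n$ and {\rm(F)} holds. In addition, either $\beta_{i_n}\to0$, or the maps $T'_m$, $m\in\cM_n^*$, are $L_n$-Lipschitz with $(n-i_n)L_n\tau_{i_n}\to0$.
\end{enumerate}
Moreover, under {\rm(B)}, {\rm(D1)} and {\rm(D2)}, sample splitting is valid in total variation, uniformly over all selection rules and all symmetric estimators.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:replace}, together with Proposition \ref{prop:contiguity} in cases (a) and (b), it suffices to show $\Delta_n(T')\to0$. In case (a) this follows from \eqref{eq:dp} and Proposition \ref{prop:shuffle}. The same two facts with $T'=T$ give the last assertion.

In cases (b) and (c), $T'_m$ is a function of $Y_{i_n+1}^n$, so $\Delta_n(T')\le2\beta_{i_n}$. Condition (B) implies $\beta_{i_n}\to0$ because $\beta_r$ is nonincreasing in $r$. In the Lipschitz case, \eqref{eq:tau} gives $\Delta_n(T')\le(n-i_n)L_n\tau_{i_n}+2P(\hm\notin\cM_n^*)$.
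\end{proof}

Part (c) is a modest extension of the Stability Theorem of \cite{lunde}. To recover that theorem, without its tightness condition, apply (c) to each model in the fixed finite set and add the errors. The substance lies in (a) and (b), where the model class is unrestricted. We now illustrate their conditions.

\begin{example}[Time-Varying Markov Chains]
Suppose that each row is a Markov chain on $\mathbb{R}^p$, with $p$ fixed, that (B) holds, and that the marginals are tight uniformly in $n$ and $t$. Assume the Lebesgue transition densities $q_t$ are bounded above, and bounded away from zero on each compact set, uniformly in $n$ and $t$. Let $\mu$ be standard Gaussian with density $\varphi$. Then
\[
\lambda_t=\frac{q_t(Y_{t-1},Y_t)\,q_{t+1}(Y_t,Y_{t+1})}{\varphi(Y_t)\int q_t(Y_{t-1},y)\,q_{t+1}(y,Y_{t+1})\,dy},
\]
with the factors $q_{t+1}$ omitted when $t=n$. This is bounded away from zero and infinity when $(Y_{t-1},Y_t,Y_{t+1})$ lies in a compact set. These triples are tight under $P$, which gives (D1).

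They are also tight under $PS_t$. Hence $\E[\lambda_t^{-1};\lambda_t^{-1}>M]=PS_t(\lambda_t^{-1}>M)\to0$ uniformly as $M\to\infty$, while $\E\lambda_t^{-1}=1$. After truncation at $M$, the covariances at lag $r>2$ are at most $M^2\beta_{r-2}$. Chebyshev's inequality now gives (D2) for every $i_n\to\infty$.

One instance is $Y_t=A_{n,t}Y_{t-1}+\varepsilon_t$, started at zero, with standard Gaussian innovations and $\sup_{n,t}\|A_{n,t}\|<1$. The coefficients may jump at every step.
\end{example}

The next two examples show that neither density condition can simply be dropped. Both processes are stationary and $1$-dependent.

\begin{example}[Failure Without (D1)]\label{ex:singular}
Let $Y_t=(\xi_{t-1},\xi_t)$, where the $\xi_t$ are independent and uniform on $[0,1]$. Select $\hm=\xi_0$, and let $T_m$ indicate whether some observation has first coordinate $m$. This estimator is symmetric, and it is deletion stable with $T'=0$. Yet $T_{\hm}(Z)=1$ and $T_{\hm}(\wZ)=0$ almost surely.
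\end{example}

\begin{example}[Failure Without (D2)]\label{ex:telescope}
Let $Y_t=\xi_t-\xi_{t-1}$, where the $\xi_t$ are independent fair bits. Then (B) and (D1) hold. The symmetric estimator $\sum_{t=1}^nY_t$ equals $\xi_n-\xi_0$, and $W$ reveals $\xi_0$ with probability tending to one. Validity therefore fails even with a single model.
\end{example}

\subsection{The Optimal Rate for Hidden Markov Arrays}

For bounded transition densities we obtain a finite-sample bound. It holds for almost every value of the selection set, and the dimension of the data does not enter.

\begin{theorem}[Pathwise Validity at Rate $n^{-1/2}$]\label{thm:rate}
Let $Y_t=f(X_t)$, where $f$ is measurable and $X$ is a Markov chain on a standard Borel space. Suppose its transition kernels, which may vary with $t$, satisfy $c\mu\le q_t(x,\cdot)\le C\mu$ for a probability measure $\mu$ and $0<c<1$. Then for $1\le i\le n$, almost surely,
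\[
\dtv\bigl(\cL(\Pi_iZ\mid W),\cL(\Pi_iZ)\bigr)\le\frac{2\sqrt C}{c^2\sqrt i}+2(1-c)^i .
\]
In particular, for fixed $c$ and $C$, $\Delta_n(T)=O(n^{-1/2})$ uniformly over selection rules and symmetric estimators. This order is attained by the normalized sum of a stationary two-state chain.
\end{theorem}

\begin{proof}
We use the splitting construction of Markov chain theory \cite{nummelin}. Write $q_t=c\mu+(1-c)r_t$, so that $r_t(x,\cdot)\le M\mu$ with $M=C/(1-c)$. Given $X_0=x$, toss independent coins with probability $c$ of heads. Draw $X_t$ from $\mu$ if coin $t$ is heads, and from $r_t(X_{t-1},\cdot)$ otherwise. Let $K$ be the number of tails before the first head. Call an odd site $t<i$ \emph{free} if coins $t$ and $t+1$ are both heads. The number $N$ of free sites is binomial with parameters $\lfloor i/2\rfloor$ and $c^2$.

Condition on the coins and suppose $K<i$. The entries at free sites are independent draws from $\mu$, independent of all other entries. The entries after site $K$ are independent of the earlier ones, and their law does not involve $x$.

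Overwrite sites $K,K-1,\ldots,1$, in that order, by independent draws from $\mu$. Just before site $t$ is overwritten, all later entries are independent of $X_1^t$. The conditional law of entry $t$ given the others is therefore $r_t(X_{t-1},\cdot)$. By Lemma \ref{lem:hide}, applied to site $t$ and the free sites, each step changes the shuffled law by at most $\frac12\sqrt{M/(N+1)}$. After the last step the law does not depend on $x$.

Now $P(K\ge i)=(1-c)^i$, $\E K^2\le2(1-c)/c^2$, and
\[
\E\frac1{N+1}\le\frac1{(\lfloor i/2\rfloor+1)c^2}\le\frac2{ic^2}.
\]
By Cauchy--Schwarz, $\cL(\Pi_iX_1^n\mid X_0=x)$ is within $\sqrt C/(c^2\sqrt i)+(1-c)^i$ of a law that does not depend on $x$. Any two mixtures over $x$ are within twice this distance of each other. Applying $f$ to each entry proves the bound.

For the last claim, take the stationary chain on $\{-1,1\}$ that stays in place with probability $3/4$. Here $\mu$ is uniform, $c=1/2$ and $r_t(x,\cdot)=\delta_x$. Let $T=n^{-1/2}\sum_{t=1}^nY_t$ and $h(x)=(x\wedge1)\vee(-1)$. Run the chains from $Y_0=1$ and $Y_0=-1$ with the same coins and draws. The first sum is never smaller than the second. On the event $K=1$, of probability $1/4$, the sums are $S+1$ and $S-1$, where $S$ is a sum of $n-1$ terms of the stationary chain. Hence
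\[
2\Delta_n(T)\ge\E[h(T)\mid Y_0=1]-\E[h(T)\mid Y_0=-1]\ge\frac{P(|S|\le\sqrt n-1)}{2\sqrt n}.
\]
The last probability has a positive limit by the central limit theorem for finite Markov chains.
\end{proof}

The theorem covers regime-switching regressions of any dimension. Take $X_t$ to be the pair of a regime and an observation, with finitely many regimes, transition probabilities bounded below, and an emission law depending only on the regime.

The Discussion in \cite{lunde} suggests that the splitting error will often be of smaller order than the $n^{-1/2}$ error of a normal approximation. Under the conditions above it is never of larger order. Without a gap, it is of the same order already for a sample mean.

\subsection{Necessary and Sufficient Conditions Under Stationarity}

In this section the rows are segments of one strictly stationary process. Write $Y^-=Y_{-\infty}^0$ and $Y^+=Y_1^\infty$, with laws $P_-$ and $P_+$. We also use $P$ for their joint law, and put $\wP=P_-\otimes P_+$. Let $\cS_i$ be the $\sigma$-field of Borel subsets of $\cY^{\mathbb{N}}$ invariant under permutations of the first $i$ coordinates. The exchangeable $\sigma$-field is $\cS_\infty=\bigcap_i\cS_i$.

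Suppose that $P$ has a density $\ell$ with respect to $\wP$, and that $\mathcal{G}_i$ are $\sigma$-fields of events for $Y^+$ decreasing to $\mathcal{G}$. Reverse martingale convergence for each fixed $a$, followed by dominated convergence, gives
\begin{equation}\label{eq:reverse}
\beta(Y^-,\mathcal{G}_i)=\frac12\int\bigl\|\E_{P_+}[\ell(a,\cdot)\mid\mathcal{G}_i]-1\bigr\|_{L^1(P_+)}\,P_-(da)\longrightarrow\beta(Y^-,\mathcal{G}).
\end{equation}

\begin{lemma}[Telescopes Are Visible From Both Halves]\label{lem:visible}
Let $(g,\phi)$ be a telescope and let $n-i_n\to\infty$. There are statistics $U_n(W)$ and $V_n(Z)$, with $V_n$ invariant under permutations of its first $i_n$ arguments, such that $P\{U_n=V_n=g(Y^+)\}\to1$. In particular, $g(Y^+)$ is almost surely a function of $Y^-$.
\end{lemma}

\begin{proof}
Since $G$ is countable, there are measurable maps $g_k:\cY^k\to G$ with $P\{g_k(Y_1^k)\ne g(Y^+)\}\to0$. Put
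\[
U_n=g_n(Y_{1-n}^0)-\sum_{t=1-n}^0\phi(Y_t),\qquad V_n=\sum_{t=1}^{i_n}\phi(Y_t)+g_{n-i_n}(Y_{i_n+1}^n).
\]
The claim follows from stationarity and \eqref{eq:telescope}.
\end{proof}

In Example \ref{ex:telescope}, the information that crosses the split is the telescope $g(Y^+)=-\xi_0$. The next theorem says that no other kind of information survives shuffling.

\begin{theorem}[What Survives Shuffling]\label{thm:structure}
Let the process be $\beta$-mixing and satisfy {\rm(D)}.
\begin{enumerate}[\rm(i)]
\item There is a telescope $(g,\phi)$ such that $\cS_\infty=\sigma(g)$ up to $P_+$-null sets.
\item Let $\kappa=1-\sum_{x\in G}P\{g(Y^+)=x\}^2$. If $i_n\to\infty$, then $\limsup_n\beta(W,\Pi_{i_n}Z)\le\kappa$. If also $n-i_n\to\infty$, then $\beta(W,\Pi_{i_n}Z)\to\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in the appendices. For (ii), averaging an indicator over permutations of $Y_1^i$ gives a function with values in $[0,1]$ that is $\cS_i$-measurable for each fixed past. Hence $\beta(W,\Pi_iZ)\le\beta(Y^-,\cS_i)$. By Proposition \ref{prop:contiguity}, \eqref{eq:reverse} and (i), the right side tends to $\beta(Y^-,g(Y^+))$. This equals $\kappa$, because $g(Y^+)$ is a function of $Y^-$.

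For the lower bound, the event $\{U_n=V_n\}$ of Lemma \ref{lem:visible} is unaffected by shuffling. Its probability tends to $1$ under $P$ and to $1-\kappa$ under $\wP$.
\end{proof}

\begin{theorem}[Characterization of Sample Splitting Validity]\label{thm:iff}
For a strictly stationary process, the following hold.
\begin{enumerate}[\rm(a)]
\item Sample splitting is valid for all model classes, selection rules and shuffle stable estimators if and only if the process is $\beta$-mixing and satisfies {\rm(D)} and {\rm(N)}. In that case it is valid in total variation, uniformly over selection rules and symmetric estimators.
\item It is valid for all model classes, selection rules and deletion stable estimators if and only if the process is $\beta$-mixing and satisfies {\rm(D)}.
\item Consider fixed finite model classes, and estimators in a fixed Euclidean space that are tight and deletion stable for each model. Sample splitting is valid for all of these and all selection rules if and only if $\alpha_r\to0$.
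\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} In (a) and (b), Proposition \ref{prop:contiguity} gives $P\ll\wP$, and hence contiguity of the laws of the rows. By Lemma \ref{lem:replace} we may replace $T$ by $T'$. In (b), $\Delta_n(T')\le2\beta_{i_n}\to0$. In (a), condition (N) gives $\kappa=0$, and both claims follow from Theorem \ref{thm:structure} and \eqref{eq:dp}.

In (c), adding errors over models reduces the problem to one model. Lemma \ref{lem:replace} again lets us pass to $T'$, which is tight. Given $\epsilon>0$, choose a compact set containing $T'$ with probability at least $1-\epsilon$ for all $n$. By Arzel\`a--Ascoli, finitely many of the test functions defining $d_{BL}$, say $h_1,\ldots,h_N$, approximate all the others within $\epsilon$ on this set. Then
\[
\Delta_n(T')\le\sum_{j=1}^N\E\bigl|\E[h_j(T')\mid W]-\E h_j(T')\bigr|+6\epsilon\le4N\alpha_{i_n}+6\epsilon .
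\]
The last step uses the standard bound $4\alpha$ on the covariance of two variables bounded by one.

\emph{Necessity in (c).} If $\alpha_r\not\to0$, there are $\eta>0$ and events $A_j\in\sigma(Y^-)$ and $B_j\in\sigma(Y_{j+1}^\infty)$, each depending on finitely many coordinates, with $|P(A_j\cap B_j)-P(A_j)P(B_j)|\ge\eta$. Let $j=j(n)\to\infty$ so slowly that both events are determined by row $n$. The estimator $T=\ind_{B_j}$ is tight and deletion stable at depth $j$, but $\Delta_n(T)\ge\eta$.

\emph{Necessity in (b).} Suppose $P(B)>0=\wP(B)$ for some event $B$. Approximate $B$ in $(P+\wP)$-measure by events $B_n$ determined by row $n$. Take $\hm=W$ and $T_m(z)=\ind_{B_n}(m,z)$. This estimator is deletion stable with $T'=0$, yet $\Delta_n(T)\ge P(B_n)-\wP(B_n)\to P(B)$. Validity thus forces $P\ll\wP$.

Taking the marginal of $(Y_0,Y^+)$ and using stationarity gives $P_+\ll P_1\otimes P_+$, where $P_1=\cL(Y_1)$. It follows that
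\begin{equation}\label{eq:three}
\cL(Y^-,Y_1,Y_2^\infty)\ll P_-\otimes P_1\otimes P_+,
\end{equation}
which implies (D). By (c), $\alpha_r\to0$, so the tail $\sigma$-field of $Y^+$ is trivial. Then \eqref{eq:reverse} with $\mathcal{G}_i=\sigma(Y_i^\infty)$ gives $\beta$-mixing.

\emph{Necessity in (a).} By (b), only (N) remains. Given a nontrivial telescope, choose $x$ with $p=P\{g(Y^+)=x\}\in(0,1)$. Apply Lemma \ref{lem:visible} with $i_n=\lfloor n/2\rfloor$, and let $T=\ind(V_n=x)$. This estimator is shuffle stable, and
\[
\Delta_n(T)\ge\E\bigl|\E[T\mid W]-\E T\bigr|\to2p(1-p)>0. \qedhere
\]
\end{proof}

\begin{example}[Positive Transition Densities]
Suppose $P$ and $\wP$ are mutually absolutely continuous. Then (D) holds by \eqref{eq:three}. By Lemma \ref{lem:visible}, any telescope $g(Y^+)$ equals a function of $Y^-$ under $\wP$ as well as under $P$, so it is constant. Thus (N) holds.

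This applies to stationary Markov chains of any finite order with positive Lebesgue transition densities, and to coordinatewise functions of them. Such chains are irreducible and aperiodic, hence $\beta$-mixing \cite{bradley}. Part (a) therefore covers stationary causal autoregressive, threshold and ARCH models of finite order whose innovations have a positive density.
\end{example}

\begin{example}[A Shared State That Shuffling Erases]
Let a stationary hidden state $\xi_t\in\{1,2,3\}$ be updated by the observed letter $Y_t$. The letter $\mathsf a$ applies the transposition $(1\,2)$, and $\mathsf b$ applies $(2\,3)$. The letter $\mathsf c$ is permitted only in state $1$, which it leaves fixed. At each step a permitted letter is chosen uniformly. The process is $\beta$-mixing and satisfies (D).

The state $\xi_0$ can be recovered from the past, and also from the future, by locating the nearest $\mathsf c$. Nevertheless (N) holds. Indeed, past and future are independent given $\xi_0$, so by Lemma \ref{lem:visible} any telescope has the form $g(\xi_0)$. Each letter fixes some state, so \eqref{eq:telescope} forces $\phi=0$, and then $g(1)=g(2)=g(3)$.
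\end{example}

\subsection{Sample Splitting for Regression Coefficients}

Suppose that each $Y_t$ consists of a response and covariates. Let $b_{m,n}$ be any deterministic target for model $m$, such as the projection parameter of \cite{lunde}. Let $\hat b_m$ be a least squares, ridge, lasso or quantile regression estimate, with ties broken without reference to time order. Then $\sqrt n(\hat b_m-b_{m,n})$ is symmetric.

Under the conditions of Theorem \ref{thm:main}(a) or Theorem \ref{thm:iff}(a), the conclusion of Theorems 2 and 3 of \cite{lunde} therefore holds in total variation. No tightness or differentiability is needed, and the number and size of the models are unrestricted. Standard errors for time series do depend on time order, but they can be handled as follows.

\begin{corollary}[Confidence Intervals After Selection]
Assume the conditions on the process in Theorem \ref{thm:main}(a) or Theorem \ref{thm:iff}(a). Let $T$ be real-valued and symmetric, let $\sigma_m>0$ be deterministic, and let $\hat\sigma_m>0$ be any estimator. Suppose that
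\[
T_{\hm}(\wZ)/\sigma_{\hm}\rightsquigarrow N(0,1)\quad\text{and}\quad\hat\sigma_{\hm}(\wZ)/\sigma_{\hm}\to1\ \text{in probability.}
\]
Then $T_{\hm}(Z)/\hat\sigma_{\hm}(Z)\rightsquigarrow N(0,1)$, so the usual intervals have asymptotically exact coverage.
\end{corollary}

\begin{proof}
Validity in total variation transfers the first limit from $\wZ$ to $Z$. Contiguity transfers the second. Now apply Slutsky's theorem.
\end{proof}

\section{Discussion}

We have shown that, for a large class of time series, an estimator that ignores time order can be used after any selection rule, with no gap and no stability calculation. For stationary processes, Theorem \ref{thm:iff} gives the exact cost of each extension. Finitely many models require $\alpha$-mixing. Arbitrary model classes require $\beta$-mixing and conditional densities. Passing from deletion to shuffling further requires the absence of nontrivial telescopes.

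Several limitations remain. A regression on lagged values is not symmetric in the original observations, and stacking lags of a continuous variable destroys the conditional density, as in Example \ref{ex:singular}. Our results allow arbitrary model classes for such regressions, but stability must still be checked. When the dimension grows, (D1) limits how much the other observations may reveal about $Y_t$. Condition (D2) is sufficient, and we have no exact criterion for non-stationary arrays. Finally, we prove that (N) is necessary for the class of shuffle stable estimators. For the smaller class of symmetric estimators we claim only sufficiency.

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{The Exchangeable $\sigma$-Field: Overview and Preliminaries}

We prove Theorem \ref{thm:structure}(i). Throughout, the process is stationary and $\beta$-mixing and satisfies (D). There are three steps.
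\begin{enumerate}
\item Conditioning on a fine description of the process near a cut makes the two sides almost independent.
\item Long blocks between such cuts can then be rearranged almost without changing the probability of an exchangeable event.
\item A fact about permutations shows that the only obstruction to rearranging one future into another is additive. This produces the telescope.
\end{enumerate}

Call the possible values of $Y^-$, $Y_1$ and $Y^+$ \emph{pasts}, \emph{letters} and \emph{futures}. A \emph{seam} $\sigma$ is either a pair $(a,z)$ of a past and a future, or a triple $(a,y,z)$ with a letter in between. Concatenation identifies each of the two spaces of seams with $\cY^{\mathbb{Z}}$, so each carries the law $P$. Let $P_s=\cL(Y_1^s)$, and let $\pi$ be $P_-\otimes P_+$ or $P_-\otimes P_1\otimes P_+$, as appropriate. By Proposition \ref{prop:contiguity} and the argument for \eqref{eq:three}, $P\ll\pi$ in both cases. Fix finite Borel versions of the two densities, and denote both by $\ell$.

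Choose a refining sequence of finite Borel partitions of $\cY$ that generates its $\sigma$-field. Let $[y]_k$ be the cell of the $k$th partition containing $y$. Let $[a]_k$ be the set of pasts whose last $k$ letters lie in the same cells of the $k$th partition as those of $a$. Define $[z]_k$ in the same way, using the first $k$ letters. Let $[\sigma]_k$ be the product of the cells of the entries of $\sigma$.

\begin{definition}[Regular Seam]
A seam $\sigma$ is regular if $\ell(\sigma)>0$, if $\pi([\sigma]_k)>0$ for all $k$, and if
\[
\epsilon_k(\sigma):=\E_\pi\bigl[\,|\ell/\ell(\sigma)-1|\ \big|\ [\sigma]_k\bigr]\to0 .
\]
\end{definition}

The regular seams of each type form a Borel set of $P$-probability one. Indeed, martingale convergence applied to $|\ell-q|$ for each rational $q$ shows that, for $\pi$-almost every $\sigma$,
\[
\limsup_k\E_\pi\bigl[\,|\ell-\ell(\sigma)|\ \big|\ [\sigma]_k\bigr]\le\inf_{q\in\mathbb{Q}}2|\ell(\sigma)-q|=0,
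\]
and $\ell>0$ holds $P$-almost surely. A regular seam has $P([\sigma]_k)>0$ for large $k$, and so for all $k$, since the cells are nested.

We will use the following elementary bound. If $\nu$ is a probability measure, $u\ge0$, and $0<b=\int u\,d\nu<\infty$, then
\begin{equation}\label{eq:normalize}
\dtv(b^{-1}u\,\nu,\ \nu)\le\tfrac12|1-b|+\tfrac12\int|u-1|\,d\nu\le\int|u-1|\,d\nu .
\end{equation}

\subsection{Rearranging Blocks}

Fix $H\in\cS_\infty$. Call a future $z$ \emph{typical} if $P_+([z]_k)>0$ for all $k$ and $P_+(H\mid[z]_k)\to\ind_H(z)$. By martingale convergence, almost every future is typical.

A \emph{chain} $(z_0;\sigma_1,\ldots,\sigma_r)$ consists of a typical future $z_0$ and regular seams $\sigma_j=(a_j,y_j,z_j)$, where any of the letters $y_j$ may be absent. Its \emph{blocks} are the pairs $(z_{j-1},a_j)$ for $1\le j\le r$. Its \emph{letters} are the $y_j$ that are present, and its \emph{end} is $z_r$. Repetitions are allowed. A block stands for a long stretch of data that begins like $z_{j-1}$ and finishes like $a_j$.

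\begin{lemma}[Splicing]\label{lem:splice}
Suppose that two chains, starting from $z_0$ and $z_0'$, have the same multiset of blocks, the same multiset of letters and the same end. Then $\ind_H(z_0)=\ind_H(z_0')$.
\end{lemma}

\begin{proof}
Fix $k$ and let $s>2k$. We work with the first chain, and omit all factors involving an absent letter. Let $B_j\subset\cY^s$ be the set of words whose first $k$ letters are as prescribed by $[z_{j-1}]_k$ and whose last $k$ letters are as prescribed by $[a_j]_k$. Define sets of futures by
\[
E_r=[z_r]_k,\qquad E_{j-1}=B_j\times[y_j]_k\times E_j\quad(1\le j\le r).
\]
Let $A_j$ be the set of pasts whose last $s$ letters form a word in $B_j$, and let $F_j=A_j\times[y_j]_k\times E_j$.

The set $E_j$ is the intersection of $[z_j]_k$ with shifted copies of the cells $[\sigma_l]_k$, $l>j$. The coordinates constrained by successive members of this intersection are separated by $s-2k$ sites. By mixing, for cylinder sets $D$ of futures and $D'$ of pasts, as $s\to\infty$,
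\begin{align*}
P_+(D\cap E_j)&\to P_+(D\cap[z_j]_k)\prod_{l>j}P([\sigma_l]_k),\\
P_-(D'\cap A_j)&\to P_-(D'\cap[a_j]_k)\,P_+([z_{j-1}]_k).
\end{align*}
The constant factors on the right are positive. Indicators of cylinder sets have dense span in $L^1(P_+)$, and indicators of products of cylinder sets have dense span in $L^1(\pi)$. It follows that
\begin{equation}\label{eq:weak}
P_+(H\mid E_0)\to P_+(H\mid[z_0]_k),\qquad
\E_\pi[u\mid F_j]\to\E_\pi\bigl[u\mid[\sigma_j]_k\bigr]\quad\text{for }u\in L^1(\pi).
\end{equation}

Apply \eqref{eq:normalize} with $\nu=\pi(\cdot\mid F_j)$ and $u=\ell/\ell(\sigma_j)$. By \eqref{eq:weak},
\[
\dtv\bigl(P(\cdot\mid F_j),\pi(\cdot\mid F_j)\bigr)\le\epsilon_k(\sigma_j)+o(1).
\]
Now discard all but the last $s$ letters of the past. By stationarity we obtain
\[
\dtv\Bigl(P_+(\cdot\mid E_{j-1}),\ P_s(\cdot\mid B_j)\otimes P_1(\cdot\mid[y_j]_k)\otimes P_+(\cdot\mid E_j)\Bigr)\le\epsilon_k(\sigma_j)+o(1).
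\]
Iterating, $P_+(\cdot\mid E_0)$ is within $\sum_j\epsilon_k(\sigma_j)+o(1)$ of the product law
\[
Q=\bigotimes_{j=1}^r\Bigl[P_s(\cdot\mid B_j)\otimes P_1(\cdot\mid[y_j]_k)\Bigr]\otimes P_+(\cdot\mid[z_r]_k).
\]

The law $Q'$ built from the second chain has the same last factor, and its other factors are those of $Q$ in another order. Thus $Q'$ is the image of $Q$ under a permutation of finitely many coordinates, and $Q(H)=Q'(H)$. Letting $s\to\infty$ and using \eqref{eq:weak} gives
\[
\bigl|P_+(H\mid[z_0]_k)-P_+(H\mid[z'_0]_k)\bigr|\le\sum_{j=1}^r\bigl\{\epsilon_k(\sigma_j)+\epsilon_k(\sigma'_j)\bigr\}.
\]
Finally let $k\to\infty$.
\end{proof}

Form the free abelian group on the disjoint union of all pasts, letters and futures, and identify a seam with the sum of its entries. Let $\Gamma$ be the quotient by the subgroup generated by the regular seams. Write $\langle x\rangle$ for the class of $x$. The group $\Gamma$ does not depend on $H$.

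We use a classical fact \cite{bertram}: every even permutation of $N\ge5$ points is a product of two $N$-cycles.

\begin{lemma}[The Obstruction Is Additive]\label{lem:group}
If $z_0$ and $z_0'$ are typical and $\langle z_0\rangle=\langle z_0'\rangle$, then $\ind_H(z_0)=\ind_H(z_0')$.
\end{lemma}

\begin{proof}
By the definition of $\Gamma$, there are regular seams such that
\[
z_0+\sigma_1+\cdots+\sigma_r=z_0'+\sigma'_1+\cdots+\sigma'_{r'}
\]
in the free abelian group. The two sides thus contain the same multisets of pasts, of letters and of futures. Counting pasts gives $r=r'$. After adding four copies of one regular seam to both sides, we may assume that $r\ge4$ and that some future is repeated.

Number the seams so that $\sigma_j$ and $\sigma'_j$ have the same past $a_j$, and call their futures $z_j$ and $z'_j$. There is a permutation $u$ of $\{0,\ldots,r\}$ with $z'_j=z_{u(j)}$ for all $j$. We may take $u$ to be even, by exchanging two indices of a repeated future if necessary. Write $u=c^{-1}\circ c'$, where $c$ and $c'$ are $(r+1)$-cycles. Consider the chains
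\[
\bigl(z_0;\sigma_{c(0)},\sigma_{c^2(0)},\ldots,\sigma_{c^r(0)}\bigr)
\quad\text{and}\quad
\bigl(z'_0;\sigma'_{c'(0)},\sigma'_{(c')^2(0)},\ldots,\sigma'_{(c')^r(0)}\bigr).
\]
Each uses every seam of its side once, so they have the same letters. The blocks of the first are the pairs $(z_j,a_{c(j)})$ with $c(j)\ne0$, and its end is $z_{c^{-1}(0)}$. Since $c'=c\circ u$, the blocks of the second are
\[
(z'_j,a_{c'(j)})=(z_{u(j)},a_{c(u(j))}),\qquad c(u(j))\ne0,
\]
and its end is also $z_{c^{-1}(0)}$. Lemma \ref{lem:splice} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}(i)}

It remains to represent the class map by measurable functions with countably many values. Since regular seams have $P$-probability one and $P\ll\pi$, for $P_+$-almost every $z$ the set $\{a:(a,z)\text{ is regular}\}$ has positive $P_-$-measure. An infinite independent sample from $P_-$ meets this set almost surely. By Fubini's theorem, there is a fixed sequence of pasts $a^1,a^2,\ldots$ such that, for almost every $z$, some $(a^j,z)$ is regular. Put $g(z)=-\langle a^j\rangle$ for the first such $j$, and $g(z)=0$ if there is none. Then $g$ is measurable and $g(z)=\langle z\rangle$ almost everywhere.

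In the same way, there is a fixed sequence of pairs $(\bar a^j,\bar z^j)$ such that, for $P_1$-almost every $y$, some $(\bar a^j,y,\bar z^j)$ is regular. Put $\phi(y)=-\langle\bar a^j\rangle-\langle\bar z^j\rangle$ for the first such $j$, and $\phi(y)=0$ if there is none. Then $\phi$ is measurable and $\phi(y)=\langle y\rangle$ almost everywhere. The values of $g$ and $\phi$ generate a countable subgroup $G$ of $\Gamma$.

The seams $(Y^-,Y_1^\infty)$ and $(Y^-,Y_1,Y_2^\infty)$ are both regular almost surely. Subtracting the two relations they impose in $\Gamma$ gives $g(Y_1^\infty)=\phi(Y_1)+g(Y_2^\infty)$. So $(g,\phi)$ is a telescope.

By Lemma \ref{lem:group}, the indicator of any $H\in\cS_\infty$ is almost surely a function of $g$. Conversely, for every $i$,
\[
g(Y^+)=\sum_{t=1}^i\phi(Y_t)+g(Y_{i+1}^\infty)\quad\text{almost surely.}
\]
Hence $P_+(g=x\mid\cS_i)=\ind(g=x)$ almost surely for each $x\in G$. By reverse martingale convergence, the same holds with $\cS_\infty$ in place of $\cS_i$. Thus $\cS_\infty=\sigma(g)$ up to null sets. \qed

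\end{document}
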